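# Adaptive regularization at the Fisher information bound for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the data-driven choice of a regularization operator when the law of the noise is unknown. A penalized rule, applied after a nonlinear correction of the data, satisfies a non-asymptotic oracle inequality with leading constant arbitrarily close to one. In this inequality the noise variance is replaced by a quantity arbitrarily close to the inverse Fisher information, and this cannot be improved. The design and the spectrum are arbitrary, the solution ranges over a ball, and the noise need only be centered with finite variance, or symmetric. Applications to Tikhonov type filters and to projections are given.

## Introduction

Consider the estimation of an element $x_0$ of a Hilbert space $X$ from the sample

$$y_i=Tx_0(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

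The linear operator $T$ and the design points $t_i$ are known. The errors are independent copies of a variable $\varepsilon$ whose law is unknown. We write $\mathbf y=(y_i)_{i\le n}$ and $T_nx=(Tx(t_i))_{i\le n}$.

When the inversion of $T$ is unstable, one uses a family of linear regularization operators $R_k:\mathbb R^n\to X$. The risk of $R_k\mathbf y$ is $\|x_k-x_0\|^2+\sigma^2\tau_k$, where $x_k=R_kT_nx_0$, $\sigma^2=\mathbb E\varepsilon^2$ and $\tau_k=Tr(R_k^*R_k)$. The index $k$ has to be chosen from the data.

Loubes and Ludeña [24, Theorem 2.1] give an oracle inequality for a penalized choice of $k$, with $\sigma$ known and under a Bernstein moment condition. After a change of weights (Remark 2.1), their bound is at least a constant multiple of

$$\min_k\big[\|x_k-x_0\|^2+\sigma^2\tau_k+\sigma^2\rho_k^2(1+L_k^2)\big]+\sum_k\rho_k^2e^{-L_k}, \tag{2}$$

where $\rho_k$ is the norm of $R_k$.

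For Gaussian noise the leading constant can be brought to one, or close to one. This is done by unbiased risk estimation in [6], by blockwise shrinkage in [7], by risk hulls and related penalties in [5, 15, 16], and by aggregation in [9, 1]; see also [2] for the prediction loss. Noise of unknown law is treated by discrepancy principles in [19, 22]. In all these works, the noise level in the benchmark is the variance.

In direct problems the variance is known not to be the right noise level. Adaptation to the Fisher information $I\ge1/\sigma^2$ of an unknown error law goes back to Stone [28] and Bickel [3]. In nonparametric regression with a known likelihood, $I$ governs the exact minimax risk [13] and the Gaussian approximation [18]. For an unknown law, asymptotic results are obtained for local polynomials by Linton and Xiao [23] and by Young, Shah and Samworth [30], who also let the law vary with the covariate. Matrix denoising is studied in [25].

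The purpose of this article is to replace (2) by

$$(1+\epsilon)\min_k\Big[\|x_k-x_0\|^2+\Big(\frac1I+\epsilon\Big)\tau_k+C\rho_k^2(\mathcal E+L_k)\Big]+C\sum_k\rho_k^2e^{-L_k}, \tag{3}$$

for any finite family of filters and for $x_0$ in a ball. The entropy term $\mathcal E$ is always $O(\log^2n)$, and it is bounded when $T$ smooths by more than half a derivative. There is no condition on the spacing of the design, on the decay of the singular values, or on the size of the singular functions. The variance need not be known, and the Bernstein condition is replaced by a second moment, or by symmetry alone.

Since $1/I<\sigma^2$ for every non-Gaussian law, the main term of (3) lies below the risk of the oracle that the earlier rules imitate. To our knowledge, no such oracle inequality was available for inverse problems. We also show that $1/I$ cannot be lowered, and that (3) would be false without a bound on $x_0$.

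We use the classical one-step correction by an estimated score. Its bias is quadratic in the errors $\delta_i$ of a preliminary fit, and this bias is amplified by $R_k$. The main new ingredient is a sequential preliminary fit for which $\sum_i\delta_i^4$ is of order $\mathcal E$, with an exponential tail, on every design.

The paper has four sections. Section 1 sets out the assumptions. Section 2 constructs the estimator and proves the oracle inequality. Section 3 treats Tikhonov type filters and projections, and contains the lower bounds. Section 4 proves the deviation inequalities.

## 1. Framework and assumptions

The space $\mathbb R^n$ carries the Euclidean norm. We write $\mathbf 1=(1,\dots,1)$, $\bar f$ for the mean of the coordinates of $f$, and $g=T_nx_0$. The norm of an operator $A$ is $\rho(A)$.

The procedure depends on one integer $M\ge10$, which serves both as an a priori bound and as an accuracy parameter. It may tend to infinity with $n$. The letter $c$ denotes universal constants that can change between occurrences, and numerical factors are absorbed in $M^c$.

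**BS bounded solution**

A number $\kappa>0$ is known such that $|Tx(t_i)|\le\kappa\|x\|$ for all $x$ and $i$. The solution lies in $\mathbb B=\{x:\kappa\|x\|\le M\}$.

The noise is known to satisfy a given one of the next two conditions.

**FV finite variance**

$\mathbb E\varepsilon=0$ and $\sigma^2=\mathbb E\varepsilon^2\le M^2$.

**SY symmetry**

$\varepsilon$ is symmetric and $P(|\varepsilon|\ge2M)\le1/4$.

The last inequality also holds under **FV**, by Chebyshev's inequality.

**DF diagonal filters**

There are an orthonormal system $\phi_1,\dots,\phi_d$ in $X$, numbers $s_j>0$, and unit vectors $u_j\in\mathbb R^n$ whose Gram matrix has norm at most $M$, such that $\langle x,\phi_j\rangle=s_j\langle T_nx,u_j\rangle$ for all $x$. For $k$ in a finite set $\mathcal K$,

$$R_k\mathbf y=\sum_{j=1}^dh_{kj}s_j\langle\mathbf y,u_j\rangle\phi_j,\qquad h_{kj}\in[0,1].$$

Thus $\tau_k=\sum_jh_{kj}^2s_j^2$. From now on $\rho_k=\max_jh_{kj}s_j$. We have $\rho_k\le\rho(R_k)\le\sqrt M\rho_k$, and $\rho_k=\rho(R_k)$ when the $u_j$ are orthonormal.

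**Example 1.1.** Let $\Pi$ be any orthogonal projector of $\mathbb R^n$, and let $(1/s_j,\phi_j,u_j)$ be the singular system of $\Pi T_n$. Then **DF** covers Tikhonov regularization with arbitrary diagonal penalties and projection on arbitrary sets of coordinates. These are the families treated in [24]. The filters need not be ordered. Since the $u_j$ need not be orthogonal, decompositions of wavelet-vaguelette type [11] are allowed too.

**Remark 1.1.** Some compatibility between the $R_k$ is needed for (3). Take $X=\mathbb R^2$, let $Tx(t)$ be the first coordinate of $x$, and let $R_\pm\mathbf y=\bar{\mathbf y}\,(1,\pm1)$. Each of the points $(1,\pm1)$ is estimated without bias by one of these operators, with trace $2/n$. Yet the two points give the same law to the data.

The theorem of [24] is stated for general operators, but its proof uses the bound $1\le R_kT\le C$. We do not require this bound.

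Let $\mathcal N(\gamma)$ be the least number of sup-norm balls of radius $\gamma$ covering $T_n\mathbb B\subset[-M,M]^n$. Put

$$l_n=\lceil\tfrac14\log_2n\rceil,\qquad \mathcal E=1+\sum_{l=0}^{l_n}4^{-l}\log\mathcal N(2^{-l}).$$

**Example 1.2.** For every operator and every design,

$$\mathcal E\le1+M^2(l_n+1)\log(2n+1). \tag{4}$$

This follows from the perceptron argument, as in [31]. For $x\in\mathbb B$ write $Tx(t_i)=\langle\kappa x,a_i\rangle$ with $\|a_i\|\le1$, and start from $x'=0$. While some $i$ has $|\langle\kappa x-x',a_i\rangle|>\gamma$, add $\pm\gamma a_i$ to $x'$, with the sign of that product. Each step lowers $\|\kappa x-x'\|^2$ by more than $\gamma^2$, so there are at most $M^2/\gamma^2$ steps. Counting the possible end points gives $\mathcal N(\gamma)\le(2n+1)^{M^2/\gamma^2}$.

Suppose now that $T$ maps $X$ continuously into a Sobolev space $H^s[0,1]$ with $s>1/2$, and let $\kappa$ be its norm as a map into $C[0,1]$. Sobolev balls have sup-norm entropy $O(\gamma^{-1/s})$ [4]. Hence $\mathcal E\le C_TM^2$ for all $n$ and all designs in $[0,1]$.

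We finally define the noise level that will replace $\sigma^2$. Let $\mathcal S(K)$ be the set of $C^2$ functions $\psi$ with $\psi(0)=0$, $|\psi'|\le K$, $|\psi''|\le K$, and $\psi'=0$ outside $[-K,K]$. Set

$$v_M=\inf\{\operatorname{Var}\psi(\varepsilon):\ \psi\in\mathcal S(M^2),\ \mathbb E\psi'(\varepsilon)=1\}.$$

The Fisher information is $I=\int f'^2/f$ if $\varepsilon$ has an absolutely continuous density $f$, and $I=\infty$ otherwise.

**Remark 1.2.** We have

$$v_M\le4M^4,\qquad v_M\le(1+1/M)\sigma^2\ \text{ under }\mathbf{FV},\qquad v_M\downarrow1/I\ \text{ as }M\to\infty. \tag{5}$$

For the first two bounds, choose $\psi\in\mathcal S(M^2)$ with $0\le\psi'\le1$, $|\psi''|\le2$, and $\psi'=1$ on $[1-M^2,M^2-1]$, and divide it by $\mathbb E\psi'(\varepsilon)$. This expectation is at least $3/4$, and $|\psi|\le M^2$. Under **FV** the expectation is at least $1-2M^{-2}$, and $\operatorname{Var}\psi(\varepsilon)\le\sigma^2$.

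For the limit, recall that $I$ is the supremum of $(\mathbb E\psi'(\varepsilon))^2/\mathbb E\psi^2(\varepsilon)$ over compactly supported $C^1$ functions with nonzero denominator [21, Chapter 4, Theorem 4.2]. By mollification, $C^2$ functions suffice. After normalization and subtraction of $\psi(0)$, each of them lies in $\mathcal S(M^2)$ for large $M$. Thus $\lim v_M\le1/I$. If $I<\infty$, integration by parts and the Cauchy–Schwarz inequality give $v_M\ge1/I$.

## 2. Adaptive choice from corrected observations

We first transform $\mathbf y$ into a vector $\mathbf z$ and a noise level $\hat v$. This transformation has three steps and does not depend on the family $(R_k)$.

*Prediction.* For $0\le l\le l_n$, take the centers of a minimal $2^{-l}$-cover of $T_n\mathbb B$, chosen in $[-M,M]^n$. Add to each center every vector $b\mathbf 1$ with $b\in2^{-l}\mathbb Z\cap[-2M,2M]$. The resulting set $\mathcal F_l\subset[-3M,3M]^n$ has at most $5M2^l\mathcal N(2^{-l})$ elements. Put

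$$\gamma_l=2^{1-l},\qquad S_l(x)=\operatorname{sign}(x)(|x|-\gamma_l)_+,\qquad\beta=\frac1{40M},$$

and let $\chi(x)$ be $x/(10M)$ clipped to $[-1,1]$.

Each pair $(l,f)$ with $f\in\mathcal F_l$ starts with the weight $W_0(l,f)=2^{-l-1}/|\mathcal F_l|$. For $i=1,\dots,n$, let $\tilde g_i$ be the smallest zero in $[-3M,3M]$ of

$$x\mapsto\sum_{l,f}W_{i-1}(l,f)S_l(f_i-x).$$

A zero exists because this continuous function is nonnegative at $-3M$ and nonpositive at $3M$. Then set

$$r_i=y_i-\tilde g_i,\qquad W_i(l,f)=W_{i-1}(l,f)\big[1+\beta S_l(f_i-\tilde g_i)\chi(r_i)\big]. \tag{6}$$

Predicting so that the total weight cannot grow is the principle of defensive forecasting [29]. For noiseless data, an entropy bound on cumulative online losses appears in [12].

*Score.* Let $\Psi$ be a finite subset of $\mathcal S(2M^2)$ that approximates each element of $\mathcal S(2M^2)$, together with its first derivative, uniformly within $M^{-10}$. Under **SY**, do this within the class of odd functions. The derivatives are $2M^2$-Lipschitz and supported in $[-2M^2,2M^2]$, so we can take $\log|\Psi|\le M^c$.

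Let $\hat a_\psi$ be the empirical mean of the $\psi'(r_i)$, and $\hat\sigma_\psi^2$ the empirical variance of the $\psi(r_i)$, with divisor $n$. Let $\hat\psi$ minimize $\hat\sigma^2_\psi/\hat a_\psi^2$ among the $\psi\in\Psi$ with $\hat a_\psi\ge1/2$. This is a form of score matching [8]. Call the minimum $\hat v$, and put

$$\hat a=\hat a_{\hat\psi},\qquad z_i^0=\tilde g_i+\hat\psi(r_i)/\hat a.$$

*Centering.* Under **SY** take $\mathbf z=\mathbf z^0$. Under **FV** take $\mathbf z=\mathbf z^0+(\hat m-\overline{\mathbf z^0})\mathbf 1$, where $\hat m$ is the estimator of $\bar g$ given by Lemma 4.2. If no $\psi$ has $\hat a_\psi\ge1/2$, set $\mathbf z=0$ and $\hat v=0$.

We can now define the selection rule. Put

$$Z_j=s_j\langle\mathbf z,u_j\rangle,\qquad w_{kj}=(2h_{kj}-h_{kj}^2)\,1\{h_{kj}\ge1/M\}.$$

For weights $L_k\ge0$ and a constant $c_*$, let

$$\operatorname{pen}(k)=\hat v\sum_jw_{kj}s_j^2+\Big(\hat v+\frac1M\Big)\tau_k+M^{c_*}\rho_k^2(\mathcal E+L_k),$$

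$$\hat k=\arg\min_{k\in\mathcal K}\Big\{-\sum_jw_{kj}Z_j^2+\operatorname{pen}(k)\Big\},\qquad\hat x=R_{\hat k}\mathbf z. \tag{7}$$

This is a truncated and penalized version of the unbiased risk criterion of [6, 15]. Ties are broken in a fixed order.

**Theorem 2.1.** *There is a universal constant $c_*$ with the following property. Assume* **BS**, **DF**, *and either* **FV** *or* **SY**. *Then, for all $n\ge1$ and all weights $L_k\ge0$,*

$$\mathbb E\|\hat x-x_0\|^2\le\Big(1+\frac9M\Big)\min_{k\in\mathcal K}\Big[\|x_k-x_0\|^2+\Big(v_M+\frac3M\Big)\tau_k+2M^{c_*}\rho_k^2(\mathcal E+L_k)\Big]+M^{c_*}\Sigma, \tag{8}$$

*where $\Sigma=\sum_{k\in\mathcal K}\rho_k^2e^{-L_k}$.*

By (5), a large fixed $M$ gives (3). If $M\to\infty$ slowly with $n$, no bound on $\sigma$ or $\|x_0\|$ has to be known, and the coefficient of $\tau_k$ tends to $1/I$.

The result concerns what is statistically attainable. The exponent $c_*$ is not optimized, and the prediction step is not computationally efficient. For Gaussian noise we do not claim a smaller remainder than that of [15].

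**Remark 2.1.** Denote by $L'_k$ the weights of [24], and by $d'$ the constant called $d$ there. The exponent in their remainder is

$$L_k=\{d'L'_k(\tau_k/\rho_k^2+1)\}^{1/2}.$$

In terms of $L_k$, their penalty is $r\sigma^2(\tau_k+\rho_k^2+\rho_k^2L_k^2/d')$ with $r>2$, and their remainder is at least $2\Sigma/d'$. This gives (2). So, when $\mathcal E$ is bounded, (8) implies their bound on $\mathbb B$ up to constants. It also lowers the cost of a weight from $L_k^2$ to $L_k$, although the tails of the noise may be much heavier.

*Proof of Theorem 2.1.* Write $\eta=1/M$, $\theta_j=\langle x_0,\phi_j\rangle$ and $N_j=Z_j-\theta_j=s_j\langle\mathbf z-g,u_j\rangle$. Call a variable $U\ge0$ *controlled* if

$$P\big(U>M^c(\mathcal E+t)\big)\le e^{-t}\quad\text{for all }t\ge0.$$

The maximum of four controlled variables is controlled, with a larger $c$.

By Lemma 4.3, $U_*=n(\hat v-v_M-\eta^3)_+$ is controlled. Moreover, for each deterministic $\alpha\in\mathbb R^d$, each of the inequalities

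$$\Big|\sum_j\alpha_j^2(N_j^2-\hat vs_j^2)\Big|\le\eta^3\sum_j\alpha_j^2s_j^2+U\max_j\alpha_j^2s_j^2, \tag{9}$$

$$\Big(\sum_j\alpha_jN_j\Big)^2\le U\sum_j\alpha_j^2s_j^2 \tag{10}$$

holds almost surely with a controlled $U$ depending on $\alpha$. For (9), apply the lemma to the matrix with rows $\alpha_js_ju_j^t$, whose squared norm is at most $M\max_j\alpha_j^2s_j^2$. For (10), apply it to the single row $\sum_j\alpha_js_ju_j^t$, whose squared norm is at most $M\sum_j\alpha_j^2s_j^2$, and use $\hat v\le64M^8$.

Fix $k_0\in\mathcal K$. For each $k$ we use (9) twice and (10) twice, and $U_k$ denotes the maximum of the four variables involved.

*The loss.* Put $b_k=\sum_j(1-w_{kj})\theta_j^2$, so that

$$\sum_j(1-h_{kj})^2\theta_j^2\le b_k\le(1-\eta)^{-2}\sum_j(1-h_{kj})^2\theta_j^2. \tag{11}$$

Let $\ell_k=\sum_j(h_{kj}Z_j-\theta_j)^2$. Expand the square, and apply (9) with $\alpha_j=h_{kj}$ and (10) with $\alpha_j=h_{kj}(1-h_{kj})\theta_j$. The cross term is at most $2\rho_k\sqrt{b_kU_k}$. Hence

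$$\ell_k\le(1+\eta)b_k+(\hat v+\eta^3)\tau_k+(1+M)\rho_k^2U_k. \tag{12}$$

*The criterion.* Put $P_k=M^{c_*}\rho_k^2(\mathcal E+L_k)$ and $q_k=\sum_jw_{kj}(N_j^2-\hat vs_j^2)$. After addition of $\sum_j\theta_j^2$, the criterion in (7) equals

$$b_k+(\hat v+\eta)\tau_k+P_k-2\sum_jw_{kj}\theta_jN_j-q_k. \tag{13}$$

Since $w_{kj}\le2Mh_{kj}^2$, inequality (9) gives

$$|q_k|\le2\eta^2\tau_k+2M\rho_k^2U_k. \tag{14}$$

*The linear term.* For $l\in\mathbb Z$ let $B_l=\{j:2^{l-1}<s_j\le2^l\}$. Let $J_k$ be the union of the $B_l$ with $2^{l-1}<M\rho_k$. Then $w_{kj}=0$ outside $J_k$, and $s_j\le2M\rho_k$ on $J_k$. As $(w-w')^2\le(1-w)+(1-w')$ for $w,w'\in[0,1]$, inequality (10) yields

$$2\Big|\sum_{j\in J_k}(w_{kj}-w_{k_0j})\theta_jN_j\Big|\le\eta(b_k+b_{k_0})+4M^3\rho_k^2U_k.$$

The other indices are treated block by block. By (10) there are controlled variables $V_l$, not depending on $k$, such that

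$$2\Big|\sum_{j\in B_l}w_{k_0j}\theta_jN_j\Big|\le\eta\sum_{j\in B_l}\theta_j^2+M4^lV_l.$$

Sum this over the blocks contained in $J_{k_0}\setminus J_k$, and note that $\sum_{j\notin J_k}\theta_j^2\le b_k$. With $G=\sum_{l:\,2^{l-1}<M\rho_{k_0}}4^lV_l$, we obtain

$$2\Big|\sum_j(w_{kj}-w_{k_0j})\theta_jN_j\Big|\le2\eta b_k+\eta b_{k_0}+4M^3\rho_k^2U_k+MG. \tag{15}$$

*Conclusion.* Set

$$H=(1+\eta)b_{k_0}+(\hat v+2\eta)\tau_{k_0}+P_{k_0}+2M\rho_{k_0}^2U_{k_0}+MG.$$

Compare the values of (13) at $k=\hat k$ and at $k_0$. By (14) and (15), for $k=\hat k$,

$$(1-2\eta)b_k+(\hat v+\eta-2\eta^2)\tau_k\le H+(4M^3+2M)\rho_k^2U_k-P_k.$$

Together with (12) and $\eta^3\le\eta-2\eta^2$, this gives

$$\ell_{\hat k}\le\frac{1+\eta}{1-2\eta}\Big[H+\sum_{k\in\mathcal K}(5M^3\rho_k^2U_k-P_k)_+\Big].$$

Let $K=M^c$ be such that each of $U_*$, $U_k$, $V_l$ exceeds $K(\mathcal E+t)$ with probability at most $e^{-t}$. Their means are at most $2K\mathcal E$, and $\mathbb E(U_k-K(\mathcal E+L_k))_+\le Ke^{-L_k}$. Choose $c_*$ so that $M^{c_*}\ge20M^3K$. The last sum then has mean at most $M^{c_*}\Sigma/4$.

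We have $\tau_{k_0}\le nM\rho_{k_0}^2$, and the coefficients in $G$ add up to at most $\frac{16}3M^2\rho_{k_0}^2$. Therefore

$$\mathbb EH\le(1+\eta)b_{k_0}+(v_M+3\eta)\tau_{k_0}+2P_{k_0}.$$

Now use (11) and the inequality $(1+\eta)^2(1-2\eta)^{-1}(1-\eta)^{-2}\le1+9\eta$, valid for $0\le\eta\le1/10$. The component of $x_0$ orthogonal to the $\phi_j$ contributes equally to $\|\hat x-x_0\|^2$ and to $\|x_{k_0}-x_0\|^2$. Adding it gives (8). □

**Remark 2.2.** Under the noise assumptions of [24], the same proof covers every $x_0\in X$ if the correction is omitted. Let $\sigma\le M$ be known and take $(\mathbf z,\hat v)=(\mathbf y,\sigma^2)$. The Bernstein condition makes $\varepsilon/\sigma$ sub-exponential with a universal constant. By [17, Proposition 1.1], with probability at least $1-2e^{-t}$,

$$\big|\|A(\mathbf y-g)\|^2-\sigma^2Tr(A^*A)\big|\le c\sigma^2\big(\rho(A)\sqrt{t\,Tr(A^*A)}+\rho^2(A)t^2\big).$$

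So (9) and (10) hold with $P(U>K(1+t^2))\le e^{-t}$, and then $\mathbb E(U-K(1+2L^2))_+\le4Ke^{-L}$. With a suitable $c_*$, we obtain (8) on all of $X$, with $\sigma^2$ in place of $v_M$ and with $1+2L_k^2$ in place of $\mathcal E+L_k$, also in the penalty. The two further gains in (3) are thus due to the correction.

## 3. Applications to classical regularization methods

In this section **BS** and one of **FV**, **SY** hold, and $(1/s_j,\phi_j,u_j)_{j\le d}$ are the leading terms of the singular system of $T_n$. The singular values in the empirical norm are $\lambda_j=1/(\sqrt n\,s_j)$. As in [24], mild ill-posedness means the following.

**SV** There are positive constants $p,k_1,k_2$ such that $k_1j^{-p}\le\lambda_j\le k_2j^{-p}$ for $j\le d$.

The lower bounds use the van Trees inequality [14] in the following form. Suppose $I<\infty$, and let $x_0=\sum_{j\in m}\theta_j\phi_j$. Let the $\theta_j$ be independent, with compactly supported $C^1$ densities of finite Fisher informations $I_j$. The data carry information $I\|T_n\phi_j\|^2=I/s_j^2$ about $\theta_j$. Hence every estimator, even one that knows the noise law, has Bayes risk at least

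$$\sum_{j\in m}\frac1{I/s_j^2+I_j}. \tag{16}$$

### 3.1. Tikhonov regularization and monotone filters

Let $\mathcal H$ be the set of nonincreasing sequences $h\in[0,1]^d$. It contains all Tikhonov filters $\lambda_j^2/(\lambda_j^2+\alpha)$, as well as the iterated Tikhonov, Landweber and cut-off filters. We index the operators by $h$ itself.

Let $\mathcal K$ consist of the $h\in\mathcal H$ with values in $M^{-2}\mathbb Z$. If $h$ has $D$ nonzero entries, put $L_h=(M^2+2p+2)\log(D+1)$.

**Proposition 3.1.** *Under* **SV** *there is a constant $C=C(p,k_1,k_2)$ such that*

$$\mathbb E\|\hat x-x_0\|^2\le\Big(1+\frac CM\Big)\inf_{h\in\mathcal H}\Big[\|x_h-x_0\|^2+\Big(v_M+\frac4M\Big)\tau_h\Big]+\frac{C(M^c\mathcal E)^{2p+1}}n.$$

*Proof.* An element of $\mathcal K$ is determined by the sizes of its $M^2$ level sets. So at most $(D+1)^{M^2}$ elements have $D$ nonzero entries. Each of them has $\rho_h^2\le CD^{2p}/n$, whence $\Sigma\le C/n$.

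Given $h\in\mathcal H$, replace the entries below $1/M$ by zero, and round the others up to $M^{-2}\mathbb Z$. The result $h'\in\mathcal K$ satisfies

$$1-h'_j\le\frac{1-h_j}{1-1/M},\qquad h_j'\le(1+1/M)h_j.$$

If $h'$ has $D$ nonzero entries, then

$$\tau_{h'}\ge\frac{D^{2p+1}}{CM^2n},\qquad2M^{c_*}\rho_{h'}^2(\mathcal E+L_{h'})\le\frac{CM^{c_*+2}D^{2p}(\mathcal E+\sqrt D)}n.$$

Let $D_1=C'M^{2c_*+10}\mathcal E$, with $C'$ large in terms of $p,k_1,k_2$. The last expression is at most $\tau_{h'}/M$ if $D\ge D_1$, and at most $CD_1^{2p+1}/n$ otherwise. Apply (8) with $k=h'$. □

This yields exact minimax constants. Put $a_j=\lambda_j^{-2\nu}$, and consider the source sets of the sampled operator,

$$A_{\nu,Q}=\Big\{\sum_{j\le d}\theta_j\phi_j:\ \sum_ja_j^2\theta_j^2\le Q^2\Big\}.$$

For $v>0$, let $\omega>0$ solve $v\sum_js_j^2a_j(1/\omega-a_j)_+=Q^2$. Following Pinsker [26], set

$$h_j=(1-\omega a_j)_+,\qquad\mathcal R_n(v)=v\sum_js_j^2h_j.$$

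**Proposition 3.2.** *Fix a noise law that is centered with finite variance, or symmetric. Assume* **SV** *and $d\ge n^{1/(2p+1)}$, with $\kappa,p,k_1,k_2$ independent of $n$. Take $M=\max(10,\lceil\log n\rceil)$. If $I<\infty$, then for all $\nu,Q>0$, as $n\to\infty$,*

$$\sup_{A_{\nu,Q}}\mathbb E\|\hat x-x_0\|^2\ \sim\ \inf_{\tilde x}\sup_{A_{\nu,Q}}\mathbb E\|\tilde x-x_0\|^2\ \sim\ \mathcal R_n(1/I).$$

*If $I=\infty$, the first quantity is $o(n^{-4\nu p/(4\nu p+2p+1)})$.*

*Proof.* Put $D=\omega^{-1/(2\nu p)}$. By **SV**, for large $n$,

$$D\asymp(n/v)^{1/(4\nu p+2p+1)}=o(d),\qquad\mathcal R_n(v)\asymp(v/n)^{4\nu p/(4\nu p+2p+1)},$$

with constants independent of $v$. For large $n$ the noise condition holds and $A_{\nu,Q}\subset\mathbb B$. On this set,

$$\|x_h-x_0\|^2\le\omega^2Q^2=v\sum_js_j^2h_j(1-h_j),$$

so that $\|x_h-x_0\|^2+v\tau_h\le\mathcal R_n(v)$. By Proposition 3.1, (4) and (5), the maximal risk of $\hat x$ is at most $(1+o(1))\mathcal R_n(v)$ for each positive $v\ge1/I$. Both upper bounds follow.

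For the lower bound let $v=1/I$ and $\epsilon>0$. By smoothly truncating a normal density, choose i.i.d. variables $\vartheta_j$ with a compactly supported $C^1$ density, with $\mathbb E\vartheta_j^2<1$ and Fisher information at most $1+\epsilon$. Put

$$\theta_j=\pi_j\vartheta_j,\qquad\pi_j^2=\frac{vs_j^2h_j}{1-h_j}.$$

By (16), the Bayes risk is at least $\mathcal R_n(v)/(1+\epsilon)$.

We have $\sum_ja_j^2\pi_j^2=Q^2$ and $\max_ja_j^2\pi_j^2=O(1/D)$. By Hoeffding's inequality, the prior mass outside $A_{\nu,Q}$ is exponentially small in $D$. The support of the prior is bounded uniformly in $n$, and estimators may be projected onto the convex set $A_{\nu,Q}$. This mass therefore contributes $o(\mathcal R_n(v))$ to the Bayes risk. Let $\epsilon\to0$. □

One estimator thus attains the exact constant without knowing $\nu$, $Q$ or the noise law. The Gaussian benchmark, attained adaptively in [6, 7], is $\mathcal R_n(\sigma^2)$. If $\lambda_j$ is proportional to $j^{-p}$, Riemann sums give

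$$\mathcal R_n(1/I)/\mathcal R_n(\sigma^2)\to(\sigma^2I)^{-4\nu p/(4\nu p+2p+1)}.$$

For Laplace noise $\sigma^2I=2$. Standard Cauchy noise has $I=1/2$, so the minimax risk is asymptotically the same as for Gaussian noise of variance $2$.

### 3.2. Projection methods

For $m\subset\{1,\dots,d\}$, let $X_m=\operatorname{span}\{\phi_j:j\in m\}$ and $h_{mj}=1\{j\in m\}$. The rule (7) minimizes

$$-\sum_{j\in m}Z_j^2+\Big(2\hat v+\frac1M\Big)\sum_{j\in m}s_j^2+M^{c_*}(\mathcal E+L_m)\max_{j\in m}s_j^2.$$

For the family of all subsets under **SV**, the weights $L_m=(|m|+2p)\log d$ give $\Sigma=O(1/n)$. For the nested sets $\{1,\dots,D\}$ in the severely ill-posed case $\lambda_j=e^{-aj}$, the weights $(2a+1)D$ do the same. In both cases (2) involves the squares of these weights.

Projections also show that neither $1/I$ nor the restriction to a ball is an artefact of the proof.

**Proposition 3.3.** *Let $\tilde x$ be any estimator, possibly depending on the noise law.*

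*(i) If $I<\infty$, then for every nonempty $m$,*

$$\sup_{x_0\in X_m\cap\mathbb B}\mathbb E\|\tilde x-x_0\|^2\ge\frac{\tau_m}{I+\pi^2\kappa^2\tau_m/M^2}.$$

*(ii) Under* **FV**, *if $d=n$ and $m=\{1,\dots,n\}$, then*

$$\sup_{x_0\in X_m}\mathbb E\|\tilde x-x_0\|^2\ge\sigma^2\tau_m.$$

The bias vanishes on $X_m$. So (i) shows that the coefficient $1/I$ is optimal as $\tau_m\to0$, for every operator and design, whatever constant multiplies the bias.

In (ii), condition **SV** gives $\rho_m^2=O(\tau_m/n)$. For the family $\{m\}$ with $L_m=0$ and fixed $M$, the right side of (8) is then $(1+9/M)(v_M+3/M+o(1))\tau_m$. For non-Gaussian noise and large $M$ and $n$, this is less than $\sigma^2\tau_m$. Hence no estimator satisfies (8) on all of $X$.

*Proof.* (i) Put $b_j=Ms_j/(\kappa\sqrt{\tau_m})$. Give $\theta_j$ the density $b_j^{-1}\cos^2(\pi\theta/2b_j)$ on $[-b_j,b_j]$, whose Fisher information is $\pi^2/b_j^2$. This prior is carried by $X_m\cap\mathbb B$, and (16) gives the claim.

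(ii) Let $x_0=R_mg$ with $g$ uniform on $[-K,K]^n$, and write $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. The Bayes risk equals

$$(2K)^{-n}\int\mathbb E\big[\|\tilde x(y)-R_my+R_m\boldsymbol\varepsilon\|^2\,1\{\|y-\boldsymbol\varepsilon\|_\infty\le K\}\big]\,dy.$$

For $0<b<K$, this is at least

$$(1-b/K)^n\inf_{x\in X}\mathbb E\big[\|x+R_m\boldsymbol\varepsilon\|^2\,1\{\|\boldsymbol\varepsilon\|_\infty\le b\}\big].$$

Let $K\to\infty$ and then $b\to\infty$. The limit is $\sigma^2\tau_m$. □

## 4. Appendix

We assume **BS** and one of **FV**, **SY** throughout.

The function $F(x)=\mathbb E\chi(\varepsilon+x)$ is Lipschitz, with almost everywhere derivative $P(|\varepsilon+x|<10M)/(10M)$. This derivative is at least $3\beta$ on $[-8M,8M]$. Under **FV** we have $|F(0)|\le1/10$, so there is $\mu$ with $|\mu|\le2M$ and $F(-\mu)=0$. Under **SY** we take $\mu=0$. Put

$$e_i=\varepsilon_i-\mu,\qquad\delta_i=g_i+\mu-\tilde g_i.$$

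Then $r_i=e_i+\delta_i$ and $|\delta_i|\le6M$, and $\delta_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. The first lemma bounds these prediction errors.

**Lemma 4.1.** *For all $t\ge0$, with probability at least $1-e^{-t}$,*

$$\sum_{i=1}^n\delta_i^4\le M^c(\mathcal E+t).$$

*Proof.* The factors in (6) lie in $[1/2,3/2]$, so the weights stay positive. By the choice of $\tilde g_i$ their sum is constant in $i$. Hence $W_n(l,f)\le1$ for all $(l,f)$.

Fix $l$, and choose $f\in\mathcal F_l$ with $\|f-g-\mu\mathbf 1\|_\infty\le\gamma_l$. Put $\Delta_i=S_l(f_i-\tilde g_i)$. This number is zero or has the sign of $\delta_i$, and

$$(|\delta_i|-2\gamma_l)_+\le|\Delta_i|\le|\delta_i|.$$

Let $\mathbb E_{i-1}$ denote expectation given $\varepsilon_1,\dots,\varepsilon_{i-1}$. Then

$$\Delta_i\,\mathbb E_{i-1}\chi(r_i)=\Delta_iF(\delta_i-\mu)\ge3\beta\Delta_i^2.$$

Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,

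$$\mathbb E_{i-1}\big[1+\beta\Delta_i\chi(r_i)\big]^{-1}\le1-\beta^2\Delta_i^2\le e^{-\beta^2\Delta_i^2}.$$

Thus $\exp(\beta^2\sum_{j\le i}\Delta_j^2)/W_i(l,f)$ is a supermartingale. Put $Q_l=\sum_i(|\delta_i|-2\gamma_l)_+^2$. Using $W_n(l,f)\le1$, we get

$$\mathbb Ee^{\beta^2Q_l}\le1/W_0(l,f)\le10M\,4^l\mathcal N(2^{-l}).$$

The numbers $\frac344^{-l}$ add up to at most one, so Hölder's inequality gives

$$\mathbb E\exp\Big(\frac34\beta^2\sum_{l=0}^{l_n}4^{-l}Q_l\Big)\le10Me^{\mathcal E}. \tag{17}$$

We claim that, for $|\delta|\le6M$,

$$\delta^4\le144M^2\sum_{l=0}^{l_n}4^{-l}(|\delta|-2\gamma_l)_+^2+8^4/n.$$

If $|\delta|\le4\gamma_{l_n}$, the last term suffices. Otherwise let $l$ be the least index with $|\delta|>4\gamma_l$. Then $\delta^2\le4(|\delta|-2\gamma_l)^2$. Also $\delta^2\le36M^24^{-l}$: this is clear for $l=0$, and follows from $|\delta|\le8\gamma_l$ for $l\ge1$. Multiplying the two bounds proves the claim.

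Sum the claim over $i$ and apply Markov's inequality to (17). □

The next lemma provides the centering. The idea of intersecting confidence intervals to obtain one estimator for all levels is taken from [10].

**Lemma 4.2.** *Under* **FV** *there is an estimator $\hat m\in[-M,M]$ such that, for every integer $q\ge1$,*

$$P\big(n(\hat m-\bar g)^2>144M^2q\big)\le4e^{-q}.$$

*Proof.* For $1\le q\le n$, let $m_q$ be the average of the $y_i$ clipped at $\pm M\sqrt{n/q}$. Since $\mathbb Ey_i^2\le2M^2$, its bias is at most $2M\sqrt{q/n}$. By Bernstein's inequality, $|m_q-\mathbb Em_q|\le4M\sqrt{q/n}$ with probability at least $1-2e^{-q}$.

Let $C_q$ be the set of points of $[-M,M]$ within $6M\sqrt{q/n}$ of $m_q$. Note that $C_n=[-M,M]$. Let $\hat m$ be the midpoint of $C_q\cap\dots\cap C_n$, for the least $q$ such that this interval is nonempty.

For a given $q\le n$, the point $\bar g$ lies in $C_q\cap\dots\cap C_n$ with probability at least $1-4e^{-q}$. On that event $\hat m\in C_q$, which gives the bound. For $q>n$ the bound is trivial. □

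The last lemma uses two known inequalities. Let $A$ be a linear map from $\mathbb R^n$ to a Hilbert space, and write $\|A\|_2^2=Tr(A^*A)$ and $\rho=\rho(A)$.

- If $\xi$ has independent centered coordinates bounded by $b$, the Hanson–Wright inequality [27] gives, with probability at least $1-2e^{-t}$,
$$\big|\|A\xi\|^2-\mathbb E\|A\xi\|^2\big|\le cb^2(\rho\|A\|_2\sqrt t+\rho^2t).$$
- If $\mathbb Ee^{\langle\alpha,\zeta\rangle}\le e^{b^2\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^n$, then by [20], with probability at least $1-e^{-t}$,
$$\|A\zeta\|\le b(\|A\|_2+\rho\sqrt{2t}).$$
By Hoeffding's lemma, this applies to martingale differences bounded by $b$.

**Lemma 4.3.** *We always have $0\le\hat v\le64M^8$. For every deterministic $A$ and every $t\ge0$, with probability at least $1-e^{-t}$,*

$$\big|\|A(\mathbf z-g)\|^2-\hat v\|A\|_2^2\big|\le M^{-3}\|A\|_2^2+M^c\rho^2(A)(\mathcal E+t)$$

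*and*

$$\hat v\le v_M+M^{-3}+M^c(\mathcal E+t)/n.$$

*Proof.* Put $\Lambda=\mathcal E+t$. The elements of $\Psi$ are bounded by $4M^4$, so $\hat v\le64M^8$ and $\|\mathbf z-g\|_\infty\le M^c$. Also $\|A\|_2^2\le n\rho^2$. Both inequalities are therefore trivial if $\Lambda>nM^{-c_1}$, for any universal $c_1$. We assume $\Lambda\le nM^{-c_1}$, with $c_1$ to be fixed below.

*Step 1: a good event.* For $\psi\in\Psi$ put $a_\psi=\mathbb E\psi'(e_1)$, $m_\psi=\mathbb E\psi(e_1)$, $\sigma_\psi^2=\operatorname{Var}\psi(e_1)$, and

$$\xi_i=\psi(e_i)-m_\psi,\qquad\zeta_i=(\psi'(e_i)-a_\psi)\,\delta_i\,1\{|\delta_i|\le M^{-13}\}.$$

The $\xi_i$ are i.i.d. and bounded by $8M^4$. The $\zeta_i$ are martingale differences bounded by $4M^{-11}$. When $|\delta_i|>M^{-13}$ we have $|\delta_i|\le M^{13}\delta_i^2$. Hence Taylor's formula gives

$$\psi(r_i)=m_\psi+\xi_i+a_\psi\delta_i+\zeta_i+\omega_i,\qquad|\omega_i|\le M^c\delta_i^2. \tag{18}$$

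Apply Lemmas 4.1 and 4.2, the Azuma–Hoeffding inequality and the two inequalities above. Take a union bound over $\Psi$, recalling that $\log|\Psi|\le M^c$. With probability at least $1-e^{-t}$, the following hold for all $\psi\in\Psi$.

- (a) $\sum_i\delta_i^4\le M^c\Lambda$ and, under **FV**, $n(\hat m-\bar g)^2\le M^c\Lambda$.
- (b) The empirical means of $\psi(e_i)$, $\psi^2(e_i)$, $\psi'(e_i)$ and $\zeta_i$ are within $M^c\sqrt{\Lambda/n}$ of their expectations.
- (c) $\big|\|A\xi\|^2-\sigma_\psi^2\|A\|_2^2\big|\le M^c(\rho\|A\|_2\sqrt\Lambda+\rho^2\Lambda)$.
- (d) $\|A\zeta\|\le4M^{-11}\|A\|_2+M^c\rho\sqrt\Lambda$.

We work on this event. The functions $\psi$, $\psi^2$, $\psi'$ are $M^c$-Lipschitz, and $\frac1n\sum_i|\delta_i|\le(\frac1n\sum_i\delta_i^4)^{1/4}$. By (a) and (b),

$$|\hat a_\psi-a_\psi|+|\hat\sigma_\psi^2-\sigma_\psi^2|\le M^c(\Lambda/n)^{1/4}. \tag{19}$$

This $c$ does not depend on $c_1$. We fix $c_1$ so that the right side is at most $M^{-20}$.

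*Step 2: the level $\hat v$.* Take $\psi\in\mathcal S(M^2)$ with $\mathbb E\psi'(\varepsilon)=1$ such that $\psi(\varepsilon)$ has standard deviation at most $\sqrt{v_M}+M^{-10}$. Under **SY**, replace it by its odd part. This preserves $\mathbb E\psi'(\varepsilon)$ and does not increase the variance.

The function $\psi(\cdot+\mu)-\psi(\mu)$ belongs to $\mathcal S(2M^2)$. Its approximation $\psi_*\in\Psi$ satisfies

$$|a_{\psi_*}-1|\le M^{-10},\qquad\sigma_{\psi_*}\le\sqrt{v_M}+2M^{-10}.$$

As $\sqrt{v_M}\le2M^2$, it follows that $\sigma_{\psi_*}^2/a_{\psi_*}^2\le v_M+M^{-4}$. By (19), $\hat a_{\psi_*}\ge1/2$ and

$$\hat v\le\hat\sigma_{\psi_*}^2/\hat a_{\psi_*}^2\le v_M+M^{-3}.$$

*Step 3: expansion of $\mathbf z$.* From now on $\psi=\hat\psi$, which is legitimate because (a)–(d) hold for all of $\Psi$. By (18),

$$\mathbf z^0-g=(\mu+m_\psi/\hat a)\mathbf 1+(\xi+\zeta)/\hat a+b^0,\qquad b_i^0=(a_\psi/\hat a-1)\delta_i+\omega_i/\hat a.$$

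From $\hat a\ge1/2$, (19), the Cauchy–Schwarz inequality and (a),

$$\|b^0\|^2\le M^c(\Lambda/n)^{1/2}\Big(n\sum_i\delta_i^4\Big)^{1/2}+M^c\sum_i\delta_i^4\le M^c\Lambda.$$

Under **SY** we have $\mu=m_\psi=0$, and we put $b=b^0$. Under **FV** the centering removes the constant term, and we put

$$b=b^0-\overline{b^0}\,\mathbf 1+\big(\hat m-\bar g-(\bar\xi+\bar\zeta)/\hat a\big)\mathbf 1.$$

In both cases, by (a) and (b),

$$\mathbf z-g=(\xi+\zeta)/\hat a+b,\qquad\|b\|^2\le M^c\Lambda.$$

*Step 4: the quadratic form.* Write $A(\mathbf z-g)=Y_1+Y_2$ with $Y_1=A\xi/\hat a$. A term $M^c\rho\|A\|_2\sqrt\Lambda$ is at most $M^{-6}\|A\|_2^2+M^{2c+6}\rho^2\Lambda$. So (c) and (19) give

$$\big|\|Y_1\|^2-\hat v\|A\|_2^2\big|\le M^{-5}\|A\|_2^2+M^c\rho^2\Lambda. \tag{20}$$

In particular $\|Y_1\|\le M^5\|A\|_2+M^c\rho\sqrt\Lambda$. By (d) and Step 3,

$$\|Y_2\|\le2\|A\zeta\|+\rho\|b\|\le M^{-10}\|A\|_2+M^c\rho\sqrt\Lambda.$$

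Therefore

$$\big|\|Y_1+Y_2\|^2-\|Y_1\|^2\big|\le\|Y_2\|(2\|Y_1\|+\|Y_2\|)\le4M^{-5}\|A\|_2^2+M^c\rho^2\Lambda.$$

Adding (20) and using $5M^{-5}\le M^{-3}$ completes the proof. □
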